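\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmAp}{Theorem A$'$}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem*{thmE}{Theorem E}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\mE}{\mathcal E}
\newcommand{\mI}{\mathcal I}
\newcommand{\mL}{\mathcal L}
\newcommand{\mN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dds}{\frac{\mathrm d}{\mathrm ds}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

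\begin{document}

\title{The Continuum Limit of a Randomly Initialized Deep Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pfaff and Uhlenbeck found that the moment map flow of a Deep Linear Network formally tends to a Yang-Mills heat flow when the depth $N$ goes to infinity and every weight matrix is within $O(1/N)$ of the identity. Randomly initialized weights are nowhere near the identity. We prove that the flow has a continuum limit for these weights too, and that the limit is a different one. The squared singular values of the individual layers converge uniformly to uncoupled solutions of $\partial_t\rho=\rho\,\partial_x^2\rho$, whose initial values are given by the Lyapunov exponents of the network. The hypothesis is generic. For Gaussian weights of width $n$ the gauge group reduces from $U(n)$ to $U(1)^n$, and the fluctuations converge to an abelian Yang-Mills heat flow started from white noise. A ReLU network obeys a single copy of the same nonlinear equation. We also show that where the singular values are distinct and the loss is bounded, training enters the equations of the linear network only through one function of time for each singular value.
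\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In November 2026 Pfaff and Uhlenbeck \cite{PU26} proposed that a very deep network should be thought of as a gauge field. Their model is the Deep Linear Network (DLN), a list $W=(W_1,\dots,W_N)$ of $n\times n$ weight matrices which computes $X=W_N\cdots W_1$. Training lowers a loss $F(W)=f(X)$. A change of basis between two layers does not affect $X$, and the moment map for the unitary changes of basis is
$$\Omega_p=W_{p+1}^*W_{p+1}-W_pW_p^*\quad(0<p<N),\qquad \Omega_0=\Omega_N=0.$$
With the squared norm of $\Omega$ as a regularizing term, and a learning rate $\eta\ge0$, the gradient flow is
\begin{equation}\label{flow}
\dds W_p=\tfrac12\left(\Omega_pW_p-W_p\Omega_{p-1}\right)-\eta\,\nabla_{W_p}F .
\end{equation}
Up to a constant, the first term is the group geometry flow of \cite{PU26}. Lindsey and Menon \cite{LM25}, who call it the Kirwan-Ness flow, proved that it converges for each fixed $N$. The same regularizer is used in \cite{LXGFD25} to train networks with four layers.

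Pfaff and Uhlenbeck substitute $W_p=I+\frac1Na(\frac pN)$ and obtain, formally, a dimensionally reduced Yang-Mills heat flow in the time $t=s/N^2$. Some such smoothness is built into all the infinite-depth limits of the dynamics that we know of. Cohen, Menon, and Veraszto \cite{CMV23} assume $\Omega=0$, and the work on residual networks, for example \cite{SAP22,MWSB24,CCM26}, assumes that each layer is close to the identity. But a plain network is normally initialized with independent random matrices. Adjacent layers are then unrelated, $\Omega_p$ has size one, and there is no connection $a$ for the weights to approximate.

We show that there is a continuum limit all the same. It consists of $n$ uncoupled copies of
\begin{equation}\label{pde}
\partial_t\rho=\rho\,\partial_x^2\rho\quad\text{on }[0,1],\qquad \partial_x\rho=0\quad\text{at }x=0,1,
\end{equation}
one for each squared singular value of a layer. The noncommutativity of the weights survives only in the initial values. These are not the singular values of the initial layers. They are the growth rates of long products of layers.

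The proof joins two older ideas. Haiden, Katzarkov, Kontsevich, and Pandit \cite{HKKP17} observed that the moment map flow of a quiver preserves the ordering of Hermitian metrics, and used this to study a fixed quiver as $s\to\infty$. Kaimanovich \cite{Kai89} interpreted Oseledets' theorem as saying that a product of random matrices follows a geodesic in a symmetric space. We show that a generic deep network starts near a family of commuting metrics, and the ordering keeps it there.

The paper is organized as follows. Section \ref{s2} collects the estimates for finite $N$, and Section \ref{s3} passes to the limit. Write $\sigma_1\ge\dots\ge\sigma_n$ for singular values. A sequence of networks has \emph{local Lyapunov exponents} $\lambda_i(x)$ if $\frac1N\log\sigma_i(W_q\cdots W_{p+1})$ is uniformly close to $\int_{p/N}^{q/N}\lambda_i$ (Definition \ref{dfLLE}). Until Theorem E we take $\eta=0$.

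\begin{thmA}[Theorem \ref{main}]
Suppose the initial networks have local Lyapunov exponents $\lambda_i$, and let $\rho_i$ solve \eqref{pde} with $\rho_i(0,x)=e^{2\lambda_i(x)}$. Then, locally uniformly in $t>0$,
$$\max_{i,p}\left|\sigma_i\left(W_p(N^2t)\right)^2-\rho_i(t,p/N)\right|\longrightarrow0\quad\text{as }N\to\infty .$$
\end{thmA}

\begin{thmAp}[Theorem \ref{generic} abbreviated]
The hypothesis holds almost surely for independent identically distributed weights, or ergodic ones, with a logarithmic moment. The weights may be multiplied by a gain which varies with the depth. Along subsequences, it also holds for arbitrary bounded weights with bounded inverses, once noise as small as $e^{-o(N)}$ is added.
\end{thmAp}

So the singular values must jump at $t=0$. The time this takes does not grow with the depth.

\begin{thmB}[Theorem \ref{relax} abbreviated]
For ergodic weights with Lyapunov exponents $\chi_i$, under second moment conditions, $\sigma_i(W_p(s))\to e^{\chi_i}$ in mean square over the layers as $s$ and $N$ go to infinity in any manner.
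\end{thmB}

This is an analogue of the theorem that the Yang-Mills flow on a Riemann surface finds the Harder-Narasimhan type of a bundle \cite{AB83,Das92}, with Lyapunov exponents in the role of slopes. Its closest relatives are the conjugations of cocycles by barycenters in \cite{BN14} and the iterated Aluthge transforms of \cite{DS09}.

In Section \ref{s4} we look more closely at Gaussian weights, and Yang-Mills reappears.

\begin{thmC}[Theorem \ref{fluct} abbreviated]
For independent Gaussian weights and $t>0$, after unitary changes of basis,
$$W_p(N^2t)=\diag\left(\exp\left(\chi_i+N^{-1/2}h_i(t,p/N)\right)\right)+o(N^{-1/2}).$$
The $h_i$ are independent solutions of $\partial_th_i=e^{2\chi_i}\partial_x^2h_i$ with Neumann boundary conditions, started from white noises with explicit variances.
\end{thmC}

These are the equations of \cite[Theorem C]{PU26} for the gauge group $U(1)^n$, with a different speed for each factor. Hitchin's equations decouple in a similar way when the Higgs field is large \cite{MSWW16}.

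Section \ref{s5} takes up a question left open in \cite{PU26}, the effect of a nonlinear activation function.

\begin{thmD}[Theorem \ref{relu} abbreviated]
For a randomly initialized ReLU network, under the regularizing flow of its own gauge group, $\frac1n\Tr W_pW_p^*$ converges to a solution of \eqref{pde}. Thus the activation keeps the equation and reduces the number of copies from $n$ to one.
\end{thmD}

Section \ref{s6} restores the loss in the linear network.

\begin{thmE}[Theorems \ref{vanish} and \ref{anyloss} abbreviated]\
\begin{itemize}
\item[(a)] If $\int_0^1\lambda_1<0$, then Theorems A and C hold for the full flow \eqref{flow}, whatever the loss. This includes the standard Gaussian initialization with variance $1/n$.
\item[(b)] Take any loss and any initial weights. For $t\ge t_0>0$, wherever $\|X\|^{1/N}$ is bounded and the $i$th singular value is separated from the others, its square satisfies the lattice form of
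$$\partial_t\rho_i=\rho_i\,\partial_x^2\rho_i+c_i(t)$$
with an error of $L^1$ norm $O\big(N^{-2}+\sqrt{\eta F/N}\big)$. Here $F$ is the loss at time $t_0$.
\end{itemize}
\end{thmE}

We end with some comments. Pfaff and Uhlenbeck noticed that their heat equation forces the moment map to vanish at the two ends, and for this reason they conjectured that the flow has no viable limit. In our regime the limit exists, and that boundary condition is the one the finite network selects. The initial weights need not satisfy it.

There is also a lesson for finite $N$. Under the regularizing flow the $i$th singular value spreads through the layers with diffusivity $\rho_i$. For Gaussian weights the smallest one is therefore slower than the largest by a factor of order $n$.

Several things remain open. We keep the width fixed, we do not treat the second regularizing flow of \cite{PU26}, and Theorem D does not include training. If $\eta>0$ and $\int_0^1\lambda_1\ge0$, we have only Theorem E(b), which identifies neither the initial values nor the $c_i$.

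\section{The regularizing flow for finite $N$}\label{s2}

The weights may be real or complex, and in the real case unitary means orthogonal. The loss $f$ is a nonnegative $C^2$ function on all $n\times n$ matrices. We write $\|A\|$ for the operator norm and $|A|$ for the Frobenius norm, and $|W|^2=\sum_p|W_p|^2$ for a list of matrices. Recall that $\|\wedge^kA\|=\sigma_1(A)\cdots\sigma_k(A)$. A dot means $\dds$. Set
$$X_{q,p}=W_q\cdots W_{p+1},\qquad X_{p,p}=I,\qquad X=X_{N,0}.$$
Then \eqref{flow} reads $\dot W_p=\frac12R_p+E_p$, where
$$R_p=\Omega_pW_p-W_p\Omega_{p-1},\qquad E_p=-\eta\,X_{N,p}^*\,\nabla f(X)\,X_{p-1,0}^* .$$
It is the downward gradient flow of $\frac18|\Omega|^2+\eta F\ge0$, so solutions exist for all $s\ge0$.

The term $\frac12R$ moves $X_{q,p}$ with velocity $\frac12(\Omega_qX_{q,p}-X_{q,p}\Omega_p)$, so it fixes $X$. The term $E$ fixes $\Omega$, as is well known \cite{ACH18,DHL18}, because
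\begin{equation}\label{noether}
E_pW_p^*=W_{p+1}^*E_{p+1}.
\end{equation}
It follows that
\begin{equation}\label{dissip}
\dds|\Omega|^2=-2|R|^2,\qquad \eta\dot F=-|E|^2,
\end{equation}
and that $\dot\Omega_p=(\mL\Omega)_p$ for $0<p<N$. Here, with $\{A,B\}=AB+BA$,
$$(\mL\tau)_p=W_{p+1}^*\tau_{p+1}W_{p+1}+W_p\tau_{p-1}W_p^*-\tfrac12\left\{W_{p+1}^*W_{p+1}+W_pW_p^*,\ \tau_p\right\}.$$
Operators of this shape have a maximum principle.

\begin{lem}\label{maxp}
Let $\tau_0(s),\dots,\tau_N(s)$ be Hermitian and $C^1$ on $[0,S]$. Suppose that $\tau_p(s)\ge0$ if $s=0$ or $p\in\{0,N\}$, and that
$$\dot\tau_p\ge A_p\tau_{p+1}A_p^*+B_p\tau_{p-1}B_p^*+C_p\tau_p+\tau_pC_p^*\qquad(0<p<N),$$
with continuous coefficients. Then $\tau_p(s)\ge0$ for all $p$ and $s$.
\end{lem}

\begin{proof}
For a large constant $\mu$ and any $\eps>0$, the matrices $\tau_p'=\tau_p+\eps e^{\mu s}I$ satisfy the inequality strictly. Suppose there is a first time at which $\tau_p'z=0$ for some $p$ and some $z\ne0$. Then $0<p<N$ and $z^*\dot\tau_p'z\le0$, while the strict inequality gives $z^*\dot\tau_p'z>0$. So there is no such time, and we let $\eps\to0$.
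\end{proof}

Our first use of it is a scaling argument in the manner of B\'enilan and Crandall \cite{BC81}.

\begin{lem}\label{curv}
Every solution of \eqref{flow} satisfies $\|\Omega_p(s)\|\le N/s$.
\end{lem}

\begin{proof}
The operator $\mL$ annihilates the constant list $I$ and sends the list $pI$ to $\Omega$. Hence $\tau_p=pI+s\Omega_p$ solves $\dot\tau=\mL\tau$. Lemma \ref{maxp}, applied to $\tau$ and to $NI-\tau$, gives $0\le\tau_p\le NI$.
\end{proof}

When $\Omega$ is small, a single layer can be read off from a long product.

\begin{lem}\label{layers}
Let $p<r\le q$, let $\delta=\sum_{p<j<q}\|\Omega_j\|$, and let $M=\max_j\|W_j\|^2$. Then
$$\left|\,\|\wedge^kW_r\|^2-\|\wedge^kX_{q,p}\|^{2/(q-p)}\right|\le2kM^{k-1}\delta .$$
In particular, $M\le\|X\|^{2/N}+2N^2/s$ along \eqref{flow}.
\end{lem}

\begin{proof}
Take $k=1$ first. The numbers $\|W_j\|^2$ for $p<j\le q$ lie within $\delta$ of each other, so $\|X_{q,p}\|^{2/(q-p)}\le\|W_r\|^2+\delta$. For the lower bound we may assume $\|W_r\|^2>2\delta$. Let $z_p$ be a unit vector at which $W_{p+1}$ attains its norm, and define $g_j=|W_jz_{j-1}|$ and $z_j=W_jz_{j-1}/g_j$. Since $|W_j^*z_j|\ge z_{j-1}^*W_j^*z_j=g_j$, we have
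$$g_{j+1}^2=|W_j^*z_j|^2+z_j^*\Omega_jz_j\ge g_j^2-\|\Omega_j\|.$$
So every $g_j^2\ge\|W_{p+1}\|^2-\delta\ge\|W_r\|^2-2\delta$, and $\|X_{q,p}\|\ge\prod g_j$.

For general $k$, apply this to the network $\wedge^kW_j$. Its moment map has norm at most $kM^{k-1}\|\Omega_j\|$, as one sees by telescoping the difference of two $k$th tensor powers. The last statement is the case $k=1$, $p=0$, $q=N$, together with Lemma \ref{curv}.
\end{proof}

For the rest of this section the weights are invertible and $\eta=0$. We trade the weights for Hermitian metrics. Choose an invertible matrix $Z_0$ and put
$$Z_p=X_{p,0}Z_0,\qquad H_p=Z_p^*Z_p .$$
Then $\dot H_p=Z_p^*\Omega_pZ_p$, and substituting $W_p=Z_pZ_{p-1}^{-1}$ gives $\dot H=\mN(H)$, where
$$\mN(H)_p=H_{p+1}-H_pH_{p-1}^{-1}H_p\quad(0<p<N),\qquad \mN(H)_0=\mN(H)_N=0 .$$

\begin{df}
A $C^1$ list $K_0(s),\dots,K_N(s)$ of positive definite matrices is an \emph{$\eps$-solution} if $-\eps K_p\le\dot K_p-\mN(K)_p\le\eps K_p$ for $0\le p\le N$. We write $d(H,K)$ for the least $\delta$ such that $e^{-\delta}K_p\le H_p\le e^{\delta}K_p$ for all $p$.
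\end{df}

The next proposition is the monotonicity of \cite[Section 4.3]{HKKP17}, adapted to fixed ends.

\begin{prop}\label{compare}
If $H$ is an $\eps$-solution and $K$ is an $\eps'$-solution, then
$$d(H(s),K(s))\le d(H(0),K(0))+(\eps+\eps')s .$$
\end{prop}

\begin{proof}
The map $\mN$ is homogeneous of degree one. So after multiplying $H$ by $e^{-d(H(0),K(0))-\eps s}$ and $K$ by $e^{\eps's}$, we have $\dot H\le\mN(H)$, $\dot K\ge\mN(K)$, and $H(0)\le K(0)$. Completing the square shows that for every matrix $B$,
$$-H_pH_{p-1}^{-1}H_p\le BH_{p-1}B^*-BH_p-H_pB^*,$$
with equality when $B=H_pH_{p-1}^{-1}$. Take $B=K_pK_{p-1}^{-1}$, and use the inequality for $H$ and the equality for $K$. Then $\tau=K-H$ satisfies
$$\dot\tau_p\ge\tau_{p+1}+B\tau_{p-1}B^*-B\tau_p-\tau_pB^*\qquad(0<p<N),$$
and $\dot\tau_0,\dot\tau_N\ge0$. By Lemma \ref{maxp}, $H\le K$. Now exchange the roles of $H$ and $K$.
\end{proof}

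We want to compare $H$ with a diagonal solution, so we need to know when the initial metrics are nearly diagonal in one basis. This happens whenever there is little cancellation in the product.

\begin{lem}\label{flat}
Let $X=BA$ be invertible, with singular value decomposition $X=U\Sigma V^*$. Suppose that $\|\wedge^kB\|\,\|\wedge^kA\|\le e^D\|\wedge^kX\|$ for all $k$. Then
$$AV=G\diag(\sigma_i(A))\quad\text{with}\quad\log\|G^{\pm1}\|\le C_n(1+D).$$
\end{lem}

\begin{proof}
Write $AV=QP$, with $Q$ unitary and $P$ upper triangular with positive diagonal entries $a_i$. Then $P'=U^*BQ=\Sigma P^{-1}$ is upper triangular with diagonal entries $b_i=\sigma_i(X)/a_i$. We have
$$a_1\cdots a_k\le\|\wedge^kA\|,\qquad b_1\cdots b_k\le\|\wedge^kB\|,$$
and the product of the left sides is $\|\wedge^kX\|$. So both inequalities are equalities up to a factor $e^D$. The first then gives $|\log a_k-\log\sigma_k(A)|\le D$.

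Write $P'=\diag(b_i)S$, so that $S$ is upper triangular with ones on the diagonal. For $j>k$, the minor of $P'$ with rows $1,\dots,k$ and columns $1,\dots,k-1,j$ equals $b_1\cdots b_kS_{kj}$. Its modulus is at most $\|\wedge^kB\|$, and so $|S_{kj}|\le e^D$. Hence $\|S\|\le ne^D$, and $\|S^{-1}\|\le\|S\|^{n-1}$ because $\det S=1$. Finally, $AV=QP'^{-1}\Sigma=QS^{-1}\diag(a_i)$.
\end{proof}

A diagonal list $K_p=\diag(e^{2\phi_{i,p}})$ with $K_0=I$ and $K_N$ constant is an $\eps$-solution exactly when
\begin{equation}\label{scalar}
\left|2\dot\phi_{i,p}-e^{2(\phi_{i,p+1}-\phi_{i,p})}+e^{2(\phi_{i,p}-\phi_{i,p-1})}\right|\le\eps\qquad(0<p<N).
\end{equation}
We can now reduce the matrix flow to these scalar equations, with a constant that depends neither on the depth nor on the time.

\begin{thm}\label{shadow}
Let $K$ be such an $\eps$-solution, and suppose that the increments $\phi_{i,p}-\phi_{i,p-1}$ are nonincreasing in $i$. Put
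$$\Delta(s)=\max_{i,\ p<q}\left|\log\sigma_i(X_{q,p}(s))-\left(\phi_{i,q}(s)-\phi_{i,p}(s)\right)\right| .$$
Define $H$ using $Z_0=V$, where $X=U\Sigma V^*$. Then
$$\Delta(s)\le d(H(s),K(s))\le C_n(1+\Delta(0))+\eps s .$$
\end{thm}

\begin{proof}
At $s=0$, Lemma \ref{flat} applies to each factorization $X=X_{N,p}X_{p,0}$ with $D=3n\Delta(0)$. It gives $d(H(0),K(0))\le C_n(1+\Delta(0))$ with a new $C_n$. The second inequality now follows from Proposition \ref{compare}. For the first, write $Z_p=G_pK_p^{1/2}$. Then
\begin{equation}\label{frame}
X_{q,p}=G_q\diag\left(e^{\phi_{i,q}-\phi_{i,p}}\right)G_p^{-1},\qquad\|G_p^{\pm1}\|^2\le e^{d(H,K)},
\end{equation}
and the diagonal entries are in decreasing order.
\end{proof}

We also need the usual convexity of Kempf-Ness theory. Give the lists $H$ with fixed $H_0$ and $H_N$ the Riemannian metric $\sum_p|H_p^{-1/2}\,\delta H_p\,H_p^{-1/2}|^2$. This space is complete, simply connected, and nonpositively curved \cite[Chapter 6]{Bha07}. Its distance satisfies $\dist\le\sqrt{nN}\,d$. Let
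$$\mE(H)=\sum_{p=1}^N\Tr\left(H_pH_{p-1}^{-1}\right)=|W|^2 .$$

\begin{lem}\label{evi}
Let $K$ be a fixed list with the same ends as $H$. Then
$$|W(s)|^2\le\mE(K)+\frac{\dist(H(0),K)^2}{2s}.$$
If $\mN(K)=0$, then also $|\Omega(s)|\le\dist(H(0),K)/s$.
\end{lem}

\begin{proof}
The gradient of $\mE$ is $-\mN(H)$, and its length is $|\Omega|$. Along the geodesic $Z_p^*e^{u\tau_p}Z_p$, the function $\mE$ equals $\sum_p\Tr(e^{u\tau_p}W_pe^{-u\tau_{p-1}}W_p^*)$. This is a nonnegative combination of exponentials in $u$, so $\mE$ is convex. Therefore $\frac12\dds\dist(H,K)^2\le\mE(K)-\mE(H)$, and
$$\int_0^s\left(\mE(H(r))-\mE(K)\right)\dd r\le\tfrac12\dist(H(0),K)^2 .$$
The first claim follows because $\mE(H(r))$ decreases. If $\mN(K)=0$, then $K$ minimizes $\mE$. Since $|\Omega|$ decreases, the integrand is then at least $\mE(H(r))-\mE(H(s))\ge(s-r)|\Omega(s)|^2$.
\end{proof}

\section{The Lyapunov exponents and the continuum limit}\label{s3}

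From now on we have one network for each $N$ in an infinite set, and $N\to\infty$.

\begin{df}\label{dfLLE}
Networks with invertible weights have \emph{local Lyapunov exponents} $\lambda_1,\dots,\lambda_n\in L^\infty[0,1]$ if
$$\max_{i,\ 0\le p<q\le N}\left|\frac1N\log\sigma_i(X_{q,p})-\int_{p/N}^{q/N}\lambda_i(x)\dd x\right|\longrightarrow0 .$$
\end{df}

Necessarily $\lambda_1\ge\dots\ge\lambda_n$ almost everywhere. The definition says nothing about the relation between adjacent layers.

In terms of $\ell=\frac12\log\rho$, equation \eqref{pde} is $\partial_t\ell=\partial_x(e^{2\ell}\partial_x\ell)$. Even reflection turns it into an equation on a circle, and it is uniformly parabolic when $\ell$ is bounded. We use the following standard facts \cite[Chapter V]{LSU68}, \cite[Chapters 3 and 11]{Vaz07}. For each initial value $\ell(0)\in L^\infty$ there is a unique bounded solution which is smooth on $(0,\infty)\times[0,1]$ and continuous from $[0,\infty)$ to $L^1$. Ordered initial values give ordered solutions, and $\int_0^1\ell\dd x$ is constant. This is the solution we always mean.

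\begin{thm}[Continuum limit]\label{main}
Let $\eta=0$, and suppose the networks $W(0)$ have local Lyapunov exponents $\lambda_i$. Let $\rho_i=e^{2\ell_i}$ solve \eqref{pde} with $\ell_i(0)=\lambda_i$. Then for all $0<t_0<T$,
$$\sup_{t_0\le t\le T}\ \max_{i,p}\left|\sigma_i\left(W_p(N^2t)\right)^2-\rho_i(t,p/N)\right|\longrightarrow0 .$$
\end{thm}

\begin{proof}
We treat long products first. Fix a small $\theta>0$, and for $0\le s\le TN^2$ set
\begin{equation}\label{phi}
\phi_{i,p}(s)=N\int_0^{p/N}\ell_i\left(\theta+s/N^2,x\right)\dd x .
\end{equation}
The shift by $\theta$ makes the integrand smooth. With $\rho_i$ evaluated at $(\theta+s/N^2,p/N)$, we have $2\dot\phi_{i,p}=\frac1N\partial_x\rho_i$, which vanishes for $p=0,N$. Taylor's theorem gives
$$e^{2(\phi_{i,p+1}-\phi_{i,p})}=\rho_i+\frac{\partial_x\rho_i}{2N}+O(N^{-2}),\qquad e^{2(\phi_{i,p}-\phi_{i,p-1})}=\rho_i-\frac{\partial_x\rho_i}{2N}+O(N^{-2}).$$
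So \eqref{scalar} holds with $\eps=C_\theta N^{-2}$, and $\eps s$ is bounded. The increments are ordered because the $\ell_i$ are. By hypothesis,
$$\Delta(0)\le N\max_i\|\ell_i(\theta)-\lambda_i\|_{L^1}+o(N).$$
Apply Theorem \ref{shadow}, divide by $N$, and let $N\to\infty$ and then $\theta\to0$. Since $t\mapsto\ell_i(t)\in L^1$ is uniformly continuous on bounded intervals, we obtain
\begin{equation}\label{products}
\frac1N\log\sigma_i\left(X_{q,p}(N^2t)\right)=\int_{p/N}^{q/N}\ell_i(t,x)\dd x+o(1),
\end{equation}
uniformly in $p<q$ and $0\le t\le T$.

Now let $t_0\le t\le T$, and fix a small $\alpha>0$. Given a layer $r$, choose $p<r\le q$ with $q-p=\lfloor\alpha N\rfloor$. In Lemma \ref{layers} we have $\delta\le\alpha/t_0$ by Lemma \ref{curv}, and $M\le\|X\|^{2/N}+2/t_0$ is bounded. That lemma, \eqref{products}, and the smoothness of $\ell_i$ give
$$\left|\prod_{i\le k}\sigma_i\left(W_r(N^2t)\right)^2-\prod_{i\le k}\rho_i(t,r/N)\right|\le C\alpha+o(1),$$
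uniformly in $r$ and $t$, with $C$ independent of $\alpha$. Thus these products converge uniformly. Their limits are bounded away from zero, so we can divide the $k$th by the $(k-1)$st.
\end{proof}

The next statement explains in what sense the gauge group becomes abelian.

\begin{cor}\label{diagonal}
If $t>0$ and the numbers $\rho_i(t,x)$ are distinct for each $x$, then there are unitary matrices $U_0,\dots,U_N$ such that, at time $N^2t$,
$$U_p^*W_pU_{p-1}=\diag(\sigma_i(W_p))+O(1/N).$$
\end{cor}

\begin{proof}
Write $W_p=U_p\Sigma_pV_p^*$ and put $U_0=V_1$. By Lemma \ref{curv}, the matrices $V_{p+1}\Sigma_{p+1}^2V_{p+1}^*$ and $U_p\Sigma_p^2U_p^*$ differ by $O(1/N)$. Their eigenvalues are uniformly separated. So the phases of the singular vectors can be chosen, one layer after another, to make $V_{p+1}=U_p+O(1/N)$.
\end{proof}

Some hypothesis against cancellation is needed in Theorem \ref{main}. Let $W_p=\diag(2,\frac12)$ in the first half of a network and $W_p=\diag(\frac12,2)$ in the second. Each half has exponents $\pm\log2$, which would suggest $\rho_1\equiv4$. But $X=I$, so Lemma \ref{layers} gives $\|W_p(N^2t)\|^2\le1+2/t$. We now show that such examples are exceptional, using two standard tools.

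Let $A_1,A_2,\dots$ be a stationary ergodic sequence of random matrices. By a \emph{subadditive process} we mean integrable random variables $b(p,q)=b_{q-p}(A_{p+1},\dots,A_q)$ with $b(p,r)\le b(p,q)+b(q,r)$. Kingman's theorem \cite{Kin68} says that $b(0,q)/q\to\gamma=\inf_L\EE\,b(0,L)/L$ almost surely. We need it uniformly over blocks.

\begin{lem}\label{kingman}
If $\gamma>-\infty$, then $\max_{p<q\le N}|b(p,q)-\gamma(q-p)|=o(N)$ almost surely.
\end{lem}

\begin{proof}
We may assume $\gamma=0$. The lower bound follows from $b(p,q)\ge b(0,q)-b(0,p)$. Given $\eps>0$, choose $L$ with $\EE\,b(0,L)\le\eps L$. Cut the interval from $p$ to $q$ at the points of one residue class modulo $L$, and average over the residue classes. This gives
$$b(p,q)\le\frac1L\sum_{j=p}^{q-L}b(j,j+L)+2L\max_{j<N}|b(j,j+1)| .$$
By Birkhoff's theorem the first term is at most $\eps N+o(N)$, uniformly in $p$ and $q$, and the second is $o(N)$.
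\end{proof}

A \emph{standard Gaussian matrix} has independent standard real or complex Gaussian entries, normalized by $\EE|\xi_{jk}|^2=1$.

\begin{lem}\label{smallball}
Let $\xi$ be a standard Gaussian matrix, let $A,B,Y$ be fixed matrices, and let $\varsigma>0$ and $0<\delta<1$. With probability at least $1-k\delta$,
$$\left\|\wedge^k\left(B(Y+\varsigma\xi)A\right)\right\|\ge(\varsigma\delta)^k\,\|\wedge^kB\|\,\|\wedge^kA\| .$$
\end{lem}

\begin{proof}
Let the columns of $U$ be the top $k$ left singular vectors of $A$, and let those of $V$ be the top $k$ right singular vectors of $B$. The left side is at least $\|\wedge^kB\|\,\|\wedge^kA\|\,|\det(V^*YU+\varsigma V^*\xi U)|$, and $V^*\xi U$ is a standard Gaussian $k\times k$ matrix. The modulus of the determinant is the product of the distances from each column to the span of the earlier ones. Given the earlier columns, such a distance is at least $|m+\varsigma\zeta|$, with $m$ fixed and $\zeta$ standard Gaussian. This is less than $\varsigma\delta$ with probability at most $\delta$.
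\end{proof}

If $\EE\log^+\|A_1^{\pm1}\|<\infty$, the \emph{Lyapunov exponents} of the sequence are the finite numbers $\chi_i$ defined by $\chi_1+\dots+\chi_k=\lim_L\frac1L\EE\log\|\wedge^k(A_L\cdots A_1)\|$.

\begin{thm}\label{generic}\
\begin{itemize}
\item[(a)] Let $A_p$ be stationary and ergodic with $\EE\log^+\|A_1^{\pm1}\|<\infty$, and let $g$ be positive and continuous on $[0,1]$. Almost surely, the networks $W_p=g(p/N)A_p$ have local Lyapunov exponents $\chi_i+\log g$.
\item[(b)] For each $N$, let $Y_1,\dots,Y_N$ be arbitrary matrices with $\|Y_p^{\pm1}\|\le\Lambda$, where $\Lambda$ is fixed. Let $W_p=Y_p+\varsigma_N\xi_p$, where the $\xi_p$ are independent standard Gaussian matrices and $e^{-o(N)}\le\varsigma_N\le1/\log N$. Almost surely, every subsequence of these networks has a further subsequence with local Lyapunov exponents.
\end{itemize}
\end{thm}

\begin{proof}
In (a) the gain contributes a Riemann sum for $\int\log g$. The rest is Lemma \ref{kingman} for $b(p,q)=\log\|\wedge^k(A_q\cdots A_{p+1})\|$.

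In (b), almost surely $\max_p\|\xi_p\|=O(\sqrt{\log N})$, so $\|W_p^{\pm1}\|\le2\Lambda$ for large $N$. For $0<p<q\le N$, condition on all the layers except $W_p$, and apply Lemma \ref{smallball} with $B=X_{q,p}$, $A=X_{p-1,0}$, and $\delta=N^{-4}$. The probability of any failure is at most $n^2N^{-2}$. So by Borel-Cantelli, for large $N$ and all $k,p,q$,
$$1\le\frac{\|\wedge^kX_{q,p}\|\,\|\wedge^kX_{p,0}\|}{\|\wedge^kX_{q,0}\|}\le\left(\frac{2\Lambda N^4}{\varsigma_N}\right)^k=e^{o(N)} .$$
Thus $\log\sigma_i(X_{q,p})=\log\sigma_i(X_{q,0})-\log\sigma_i(X_{p,0})+o(N)$ uniformly. The functions $p/N\mapsto\frac1N\log\sigma_i(X_{p,0})$ have Lipschitz constant at most $\log2\Lambda$. Along a subsequence they converge uniformly, and we take $\lambda_i$ to be the derivative of the limit.
\end{proof}

It remains to see how quickly the layers find the Lyapunov exponents.

\begin{thm}\label{relax}
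Let $\eta=0$, and let $W_p(0)=A_p$ be stationary and ergodic, with $\EE\|A_1\|^2<\infty$ and $\EE(\log^+\|A_1^{-1}\|)^2<\infty$. Then
$$\EE\ \frac1N\sum_{i,p}\left(\sigma_i(W_p(s))-e^{\chi_i}\right)^2\longrightarrow0\quad\text{as }\min(s,N)\to\infty .$$
\end{thm}

\begin{proof}
Let $m_{i,L}=\sigma_i(A_L\cdots A_1)^{1/L}$ and $e_L=\EE\sum_im_{i,L}^2$. The variables $m_{i,L}^2\le\frac1L\sum_{j\le L}\|A_j\|^2$ are uniformly integrable. So $m_{i,L}\to e^{\chi_i}$ in $L^2$, and $e_L$ converges.

Cut the initial network into blocks of $L$ layers, leaving fewer than $L$ over. Refactor the product $U\Sigma V^*$ of each block into $L$ matrices which all have singular values $\Sigma^{1/L}$. Let $K$ be the list of metrics of the new network. It agrees with $H(0)$ at the ends of the blocks and on the leftover layers. Inside a block, the distance from $H_p(0)$ to $K_p$ is at most $4\sqrt n\sum_j\log\max(\|A_j\|,\|A_j^{-1}\|)$, summed over the block. Hence $\EE\dist(H(0),K)^2\le CL^2N$, and Lemma \ref{evi} gives
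$$\tfrac1N\,\EE|W(s)|^2\le e_L+CL/N+CL^2/s .$$

Now write $m_i=m_{i,N}=\sigma_i(X)^{1/N}$. For positive $\sigma$ and $m$ we have
$$\sigma^2-m^2-(\sigma-m)^2=2m(\sigma-m)\ge2m^2\log(\sigma/m).$$
The sums $\sum_{i\le k}\sum_p\log(\sigma_i(W_p)/m_i)$ are nonnegative, because $\|\wedge^kX\|\le\prod_p\|\wedge^kW_p\|$. Since the $m_i$ decrease, summation by parts gives $\sum_{i,p}m_i^2\log(\sigma_i(W_p)/m_i)\ge0$. Therefore
$$\EE\ \frac1N\sum_{i,p}\left(\sigma_i(W_p(s))-m_i\right)^2\le e_L-e_N+CL/N+CL^2/s .$$
Let $s,N\to\infty$, and then let $L\to\infty$.
\end{proof}

\section{The fluctuations and the abelian Yang-Mills flow}\label{s4}

Let $W_p(0)=\varsigma\xi_p$, where $\varsigma>0$ is fixed and the $\xi_p$ are independent standard Gaussian matrices. The limit in Theorem \ref{main} is then constant, and we compute the next term. Put $\beta=1$ in the real case and $\beta=2$ in the complex case. With $\psi=\Gamma'/\Gamma$ and $k_i=\beta(n-i+1)/2$, set
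$$\chi_i=\tfrac12\log\left(2\varsigma^2/\beta\right)+\tfrac12\psi(k_i),\qquad\nu_i=\tfrac14\psi'(k_i).$$
The $\chi_i$ are the Lyapunov exponents, found in the real case by Newman \cite{New86}. They are distinct. If $\varsigma^2=1/n$ then $\chi_1<0$, since $\psi(k)<\log k$.

Let $B_i$ be independent Brownian motions on $[0,1]$ with $\EE B_i(x)^2=\nu_ix$. Let $b_i$ solve $\partial_tb_i=e^{2\chi_i}\partial_x^2b_i$ with $b_i(0)=B_i$ and with its boundary values held fixed. Then $b_i$ is continuous for $t\ge0$ and smooth for $t>0$. Its derivative $h_i=\partial_xb_i$ solves the same heat equation with Neumann conditions, starting from white noise.

\begin{thm}\label{fluct}
Let $\eta=0$. The Gaussian networks and the $B_i$ can be realized on one probability space so that almost surely, for all $0<t_0<T$,
$$\sup_{t_0\le t\le T}\ \max_{i,p}\left|\sqrt N\left(\log\sigma_i\left(W_p(N^2t)\right)-\chi_i\right)-h_i(t,p/N)\right|\longrightarrow0 .$$
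\end{thm}

Theorem C follows from this and Corollary \ref{diagonal}.

\begin{proof}
We begin at $s=0$ with the classical triangularization. Put $Q_0=I$, and write $W_pQ_{p-1}=Q_pP_p$ with $Q_p$ unitary and $P_p$ upper triangular with positive diagonal. By unitary invariance the $P_p$ are independent and identically distributed. Gram-Schmidt shows that the $(P_p)_{ii}^2$ are independent, each equal to $2\varsigma^2/\beta$ times a Gamma variable of shape $k_i$. So the sums $S_{i,p}=\sum_{r\le p}\log(P_r)_{ii}$ are independent random walks, whose steps have mean $\chi_i$ and variance $\nu_i$.

If $\Pi_k$ is the projection onto the first $k$ coordinates, then
$$\sum_{i\le k}(S_{i,q}-S_{i,p})=\log\|\wedge^k(X_{q,p}Q_p\Pi_k)\|\le\log\|\wedge^kX_{q,p}\| .$$
Apply Lemma \ref{smallball} to the layer $W_{p+1}$, with $B=X_{q,p+1}$, $A=Q_p\Pi_k$, and $\delta=N^{-4}$. Together with $\max_p\|W_p\|\le N$, it reverses this inequality up to $O(\log N)$, for all $k,p,q$, outside an event of probability $O(N^{-2})$. By the theorems of Donsker and Skorokhod, we can realize the walks so that $N^{-1/2}(S_{i,p}-\chi_ip)-B_i(p/N)\to0$ uniformly. We then sample each network conditionally on its walks. By Borel-Cantelli, almost surely
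\begin{equation}\label{clt}
\log\sigma_i\left(X_{q,p}(N^2t)\right)=\chi_i(q-p)+\sqrt N\left(b_i(t,q/N)-b_i(t,p/N)\right)+o(\sqrt N)
\end{equation}
holds at $t=0$, uniformly in $p<q$. The rest of the proof is deterministic.

Set $\phi_{i,p}(s)=\chi_ip+\sqrt N\,b_i(\theta+s/N^2,p/N)$. For large $N$ the increments are ordered, because the $\chi_i$ are distinct. By Taylor's theorem,
$$e^{2(\phi_{i,p+1}-\phi_{i,p})}-e^{2(\phi_{i,p}-\phi_{i,p-1})}=2N^{-3/2}e^{2\chi_i}\partial_x^2b_i+O(N^{-2})=2\dot\phi_{i,p}+O(N^{-2}).$$
Also $\Delta(0)\le2\sqrt N\max_i\|b_i(\theta)-B_i\|_\infty+o(\sqrt N)$. We apply Theorem \ref{shadow} and let $\theta\to0$ as before. This extends \eqref{clt} to $0\le t\le T$, uniformly.

To pass to single layers we need more than Lemma \ref{curv}. Let $X=U\Sigma V^*$ and $\bar K_p=\Sigma^{2p/N}$. This list has the same ends as $H$, and $\mN(\bar K)=0$. For any one value of $\theta$, both $d(H(0),K(0))$ and $d(K(0),\bar K)$ are $O(\sqrt N)$, by Theorem \ref{shadow} and \eqref{clt}. So $\dist(H(0),\bar K)=O(N)$, and Lemma \ref{evi} gives
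$$\Big(\sum_p|\Omega_p(N^2t)|^2\Big)^{1/2}\le\frac C{tN}.$$
On a block of $\lfloor\alpha N\rfloor$ layers, Cauchy-Schwarz now gives $\delta\le C\sqrt{\alpha/N}$ for $t\ge t_0$. By Lemma \ref{layers} and \eqref{clt}, for each layer $r$ in the block, $\sqrt N(\log\sigma_i(W_r)-\chi_i)$ is within $C\sqrt\alpha+o(1)$ of the average of $h_i(t)$ over the block. Let $N\to\infty$, and then let $\alpha\to0$.
\end{proof}

\section{The continuum limit with a nonlinear activation}\label{s5}

In this section the weights are real. Between the layers we insert a coordinatewise activation $\varphi$ with $\varphi(cz)=c\varphi(z)$ for $c>0$, such as the ReLU $\max(z,0)$. Positive diagonal changes of basis still preserve the function the network computes. The corresponding moment map is the diagonal part $\hat\Omega_p$ of $\Omega_p$, which training conserves \cite{DHL18}. The downward gradient flow of $\frac18|\hat\Omega|^2$ is
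\begin{equation}\label{reluflow}
\dot W_p=\tfrac12\left(\hat\Omega_pW_p-W_p\hat\Omega_{p-1}\right).
\end{equation}
This is the synaptic balancing rule which Stock, Harvey, Ocko, and Ganguli \cite{SHOG21} studied on a fixed network and related to heat diffusion.

Think of the network as a graph with $n$ neurons in each of the layers $0,\dots,N$. The entries $w_e$ of $W_p$ sit on the edges $e=(u,v)$ from layer $p-1$ to layer $p$. For a real function $y$ on the neurons, put $\nabla y_e=y_v-y_u$, and let $y\cdot W$ be the network with entries $w_ee^{\nabla y_e/2}$. The gauge transformations are the $y$ which vanish on layers $0$ and $N$. We write $\langle y\rangle_p$ and $\osc_py$ for the mean and the oscillation of $y$ on layer $p$.

\begin{thm}\label{relu}
Let $A_p$ be stationary and ergodic, with entries $a_e$ such that $a_e^2$ and $\log|a_e|$ are integrable. There is a constant $\kappa>0$ such that the following hold almost surely.
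\begin{itemize}
\item[(a)] The gauge orbit of $A=(A_1,\dots,A_N)$ contains a network $\bar A$ of least norm. The number $\kappa_N=\frac1n|\bar A_p|^2$ does not depend on $p$, and $\kappa_N\to\kappa$.
\item[(b)] Let $g$ be positive and continuous. Let $W$ solve \eqref{reluflow} with $W_p(0)=g(p/N)A_p$, and let $\rho$ solve \eqref{pde} with $\rho(0)=\kappa g^2$. Then for every $T$,
$$\int_0^T\frac1N\sum_p\left|W_p(N^2t)-\sqrt{\rho(t,p/N)/\kappa}\ \bar A_p\right|^2\dd t\longrightarrow0 .$$
In particular, $\frac1n|W_p|^2$ converges to $\rho$ in $L^1([0,T]\times[0,1])$.
\end{itemize}
\end{thm}

\begin{proof}
If $W=y\cdot A$, then $(\nabla y_e)^+\le w_e^2+|\log a_e^2|$ and $\sum_e\nabla y_e=n^2(\langle y\rangle_N-\langle y\rangle_0)$. Hence
\begin{equation}\label{bv}
\sum_{p\ge1}\osc_py\le\sum_e|\nabla y_e|\le2|W|^2+2\sum_e|\log a_e^2|+n^2\left|\langle y\rangle_N-\langle y\rangle_0\right| .
\end{equation}
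So $|y\cdot A|^2$ is proper on the gauge group, and a minimizer $\bar A=y^*\cdot A$ exists. At each hidden neuron $v$, the incoming and the outgoing sums of $\bar a_e^2$ have a common value $m_v$. It follows that all the layers of $\bar A$ have the same norm, and that the $m_v$ in each hidden layer add up to $n\kappa_N$.

To find $\kappa$, let $\mu(p,q)$ be the infimum of $\sum_{p<r\le q}\log\left(\frac1n|(y\cdot A)_r|^2\right)$ over all $y$ with mean zero on every layer. Then $-\mu$ is subadditive. The choice $y=0$ bounds $\mu$ above by a sum of integrable stationary terms, and the inequality of arithmetic and geometric means bounds it below by another. So by Lemma \ref{kingman} there is a $\kappa>0$ with $\mu(p,q)=(q-p)\log\kappa+o(N)$ uniformly. Subtracting the layer means from $y^*$ shows that
\begin{equation}\label{lower}
(q-p)\log\kappa_N\ge\mu(p,q)+\langle y^*\rangle_q-\langle y^*\rangle_p .
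\end{equation}

Conversely, take any $y$ with mean zero on every layer, and reset it to zero on layers $0$ and $N$. Since $\sum_ve^{\pm y_v}\ge n$ on each layer, this multiplies the squared norms of the first and last matrices by at most the ratio of the largest to the smallest $a_e^2$ in them. These ratios are $e^{o(N)}$. By adding a constant on each hidden layer, we can then make all the norms equal without changing their product. Thus $N\log\kappa_N\le\mu(0,N)+o(N)$. With \eqref{lower} this gives $\kappa_N\to\kappa$, which proves (a). Applying \eqref{lower} to the pairs $(0,p)$ and $(p,N)$ now gives $\max_p|\langle y^*\rangle_p|=o(N)$.

For (b), write $W(s)=z(s)\cdot\bar A$. For $v$ in layer $p$ we have $z_v(0)=\sum_{r\le p}\log g(r/N)^2-y_v^*$. On the end layers $z$ is constant, and at a hidden neuron $\dot z_v$ is the outgoing minus the incoming sum of $w_e^2$. In particular $\dds|W|^2=-\sum_v\dot z_v^2\le0$. We compare $z$ with the function of the layer
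$$\phi_p(s)=N\int_0^{p/N}\log\frac{\rho(\theta+s/N^2,x)}\kappa\dd x+c_Np,$$
where $c_N\to0$ is chosen so that $\zeta=z-\phi$ vanishes on both end layers. Apply \eqref{bv} to $y^*$ and to $z+y^*$, and use the ergodic theorem. This gives $\sum_e|\nabla\zeta_e|=O(N)$, uniformly for $s\le TN^2$. So $\sum_p\osc_p\zeta$ and $\max|\zeta|$ are both $O(N)$.

Let $\tilde W=\phi\cdot\bar A$ and $r_p=\kappa_Ne^{\phi_p-\phi_{p-1}}$. The Taylor expansion in the proof of Theorem \ref{main} shows that $\dot\phi_p=O(1/N)$ and $r_{p+1}-r_p=\dot\phi_p+o(1/N)$. Summing by parts,
$$-\sum_ew_e^2\nabla\zeta_e=\sum_v\zeta_v\dot z_v,\qquad-\sum_e\tilde w_e^2\nabla\zeta_e=\sum_{0<p<N}(r_{p+1}-r_p)\sum_{v\text{ in layer }p}\frac{m_v}{\kappa_N}\zeta_v .$$
The inner sum is within $n\osc_p\zeta$ of $n\langle\zeta\rangle_p$. So the second expression equals $\sum_v\zeta_v\dot\phi_v+o(N)$. Now $\nabla\zeta_e=\log w_e^2-\log\tilde w_e^2$, and $w_e$ and $\tilde w_e$ have the same sign. Therefore
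$$\frac12\dds\sum_v\zeta_v^2=-\sum_e\left(w_e^2-\tilde w_e^2\right)\left(\log w_e^2-\log\tilde w_e^2\right)+o(N)\le-4|W-\tilde W|^2+o(N).$$
At $s=0$ we have $|\langle\zeta\rangle_p|\le N\eps_\theta+o(N)$, where $\eps_\theta=\|\log\rho(\theta)-\log\rho(0)\|_{L^1}$. The oscillations contribute only $O(N^2)$ to $\sum_v\zeta_v^2$. Integrating up to $s=TN^2$ and dividing by $N^3$, we get
$$\limsup_{N\to\infty}\int_0^T\frac1N|W-\tilde W|^2\dd t\le n\eps_\theta^2 .$$
Finally, $\tilde W_p=\big(\sqrt{\rho(\theta+t,p/N)/\kappa}+o(1)\big)\bar A_p$. Letting $\theta\to0$ proves (b).
\end{proof}

\section{The effect of training}\label{s6}

We return to the linear network and allow $\eta>0$. If $\int_0^1\lambda_1<0$, the gradient of the loss starts out exponentially small. That alone does not make it negligible, because the products $X_{q,p}$ can have condition numbers with a larger exponent. We get around this by letting the basis $Z_0$ move.

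\begin{thm}\label{vanish}
Let $f$ be fixed and let $\eta$ be bounded. Suppose the networks $W(0)$ have local Lyapunov exponents with $c=-\int_0^1\lambda_1>0$. Let $W$ solve \eqref{flow}, and let $W^0$ be the solution with $\eta=0$ and the same initial value. Then for each $T$ and all large $N$,
$$\left|\log\sigma_i(W_p(s))-\log\sigma_i(W_p^0(s))\right|\le2TN^2e^{-cN/2}\qquad(0\le s\le TN^2).$$
Hence Theorem \ref{main} and Corollary \ref{diagonal} hold for $W$, and so does Theorem \ref{fluct} when $\chi_1<0$.
\end{thm}

\begin{proof}
Take $\phi$ from \eqref{phi}, and let $K$, $V$, and $H^0$ be as in Theorem \ref{shadow} for $W^0$. Choose $\theta$ so small that $d(H^0,K)\le cN/10$ on $[0,TN^2]$ for large $N$. Note that $\phi_{1,N}=-cN$, and that the increments of $\phi$ are bounded.

Put $Z_p=X_{p,0}Z_0(s)$, $H_p=Z_p^*Z_p$, and $J_r=Z_r^{-1}E_rZ_{r-1}$. Differentiating $Z_p=W_pZ_{p-1}$ shows that
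$$\dot Z_p=\tfrac12\Omega_pZ_p+Z_pY_p,\qquad Y_p=Z_0^{-1}\dot Z_0+\sum_{r\le p}J_r .$$
We determine $Z_0$ by an ordinary differential equation: $Z_0(0)=V$, and $-Z_0^{-1}\dot Z_0$ is the strictly upper triangular part of $\sum_{r\le N}J_r$. Then
\begin{equation}\label{split}
(Y_p)_{ij}=\sum_{r\le p}(J_r)_{ij}\quad(i\ge j),\qquad(Y_p)_{ij}=-\sum_{r>p}(J_r)_{ij}\quad(i<j).
\end{equation}

Consider the largest initial subinterval of $[0,TN^2]$ on which the $Z_p$ are defined and invertible and $d(H,H^0)<1$. There $Z_p=G_pK_p^{1/2}$ and \eqref{frame} holds, with $\|G_p^{\pm1}\|^2\le\Gamma=e^{1+cN/10}$. So $\|X_{q,p}\|\le\Gamma e^{\phi_{1,q}-\phi_{1,p}}$. In particular $\|X\|\le1$, and $\nabla f(X)$ is bounded. This gives
$$\|E_r\|\le C\Gamma^2e^{-cN},\qquad|(J_r)_{ij}|\le C\Gamma^3e^{-cN}e^{\phi_{j,r}-\phi_{i,r}} .$$
Conjugation by $K_p^{1/2}$ multiplies the $(i,j)$ entry by $e^{\phi_{i,p}-\phi_{j,p}}$. As a function of the layer, $\phi_i-\phi_j$ is nonincreasing if $i\ge j$ and nondecreasing if $i<j$. So for every term in \eqref{split} the two exponential factors have product at most one. Consequently, for large $N$,
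$$\|Z_pY_pZ_p^{-1}\|\le CN\Gamma^4e^{-cN}\le e^{-cN/2}.$$

With $\Xi_p=Z_pY_pZ_p^{-1}$, we have $\dot H_p=\mN(H)_p+Z_p^*(\Xi_p+\Xi_p^*)Z_p$. So $H$ is a $2e^{-cN/2}$-solution, and Proposition \ref{compare} gives $d(H,H^0)\le2TN^2e^{-cN/2}<\frac12$. The $Z_p^{\pm1}$ stay bounded, so our subinterval is all of $[0,TN^2]$. Finally, $W_p=G_p'W_p^0G_{p-1}'^{-1}$ with $G_p'=Z_p(Z_p^0)^{-1}$, and $\|G_p'^{\pm1}\|^2\le e^{d(H,H^0)}$. This gives the estimate. The proof of Corollary \ref{diagonal} is unchanged, since Lemma \ref{curv} holds for every $\eta$.
\end{proof}

Our last theorem applies at all later times, including those at which the network is learning. It makes no assumption on the initial weights, and $f$ and $\eta$ may depend on $N$. Write $\rho_{i,p}=\sigma_i(W_p)^2$, with the convention $\rho_{i,0}=\rho_{i,1}$ and $\rho_{i,N+1}=\rho_{i,N}$.

\begin{thm}\label{anyloss}
Fix $i$ and $t_0,\gamma,\Lambda>0$, and let $N\ge8/(\gamma t_0)$. Let $W$ solve \eqref{flow}, and let $F_0$ be its loss at time $t_0N^2$. Let $\mI$ be an interval of layers and $\mathcal J\subset[t_0N^2,\infty)$ an interval of times. Suppose that for $p\in\mI$ and $s\in\mathcal J$,
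$$\|X\|\le\Lambda^N\qquad\text{and}\qquad|\rho_{i,p}-\rho_{j,p}|\ge\gamma\quad(j\ne i).$$
Then there is a function $c(s)$, independent of $p$ and zero if $\eta=0$, such that
$$\frac1N\sum_{p\in\mI}\int_{\mathcal J}\left|\dot\rho_{i,p}-\rho_{i,p}\left(\rho_{i,p+1}-2\rho_{i,p}+\rho_{i,p-1}\right)-c\right|\dd s\le C\left(\frac1{N^2}+\sqrt{\frac{\eta F_0}N}\right).$$
The constant $C$ depends only on $n,t_0,\gamma,\Lambda$.
\end{thm}

In the variables $x=p/N$ and $t=s/N^2$, the left side is the $L^1$ norm in Theorem E(b), with $c_i=N^2c$.

\begin{proof}
By Lemmas \ref{curv} and \ref{layers}, on $\mathcal J$ we have $\|\Omega_p\|\le\gamma/8$ and $\|W_p\|^2\le\Lambda^2+2/t_0$. By \eqref{dissip} and Lemma \ref{curv},
\begin{equation}\label{budget}
\int_{\mathcal J}|R|^2\dd s\le\frac n{2t_0^2N},\qquad\int_{\mathcal J}|E|^2\dd s\le\eta F_0 .
\end{equation}
We drop the index $i$. Let $u_p$ and $v_p$ be the $i$th left and right unit singular vectors of $W_p$. Differentiating a simple eigenvalue gives
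\begin{equation}\label{rhodot}
\dot\rho_p=\rho_p\left(u_p^*\Omega_pu_p-v_p^*\Omega_{p-1}v_p\right)+c_p,\qquad c_p=2\sqrt{\rho_p}\,\re\left(u_p^*E_pv_p\right).
\end{equation}

Let $0<p<N$, with $p$ or $p+1$ in $\mI$. The $i$th eigenvalues of $W_pW_p^*$ and of $S=W_{p+1}^*W_{p+1}$ are then at distance at least $3\gamma/4$ from the other eigenvalues of the same matrix. Let $\alpha_p$ be the sine of the angle between the lines through $u_p$ and $v_{p+1}$. The main point is that
\begin{equation}\label{gap}
\alpha_p\le C|R_p| .
\end{equation}
To see this, let $b$ be the component of $\Omega_pu_p$ orthogonal to $u_p$. Apply the identity
$$R_pW_p^*-W_pR_p^*=\left[\Omega_p,W_pW_p^*\right]$$
to $u_p$. The right side gives $(\rho_p-W_pW_p^*)b$, so $|b|\le C|R_p|$. Also $b=(S-\vartheta)u_p$, where $\vartheta=u_p^*Su_p$ is within $\gamma/4$ of $\rho_{p+1}$. The other eigenvalues of $S$ are at least $\gamma/2$ from $\vartheta$, so $|b|\ge\gamma\alpha_p/2$. This proves \eqref{gap}.

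A Rayleigh quotient differs from an eigenvalue only to second order in the angle. So $u_p^*Su_p=\rho_{p+1}+O(\alpha_p^2)$ and $v_{p+1}^*W_pW_p^*v_{p+1}=\rho_p+O(\alpha_p^2)$. That is, both $u_p^*\Omega_pu_p$ and $v_{p+1}^*\Omega_pv_{p+1}$ equal $\rho_{p+1}-\rho_p+O(|R_p|^2)$. With $R_0=0$, equation \eqref{rhodot} becomes
$$\dot\rho_p=\rho_p\left(\rho_{p+1}-2\rho_p+\rho_{p-1}\right)+c_p+O\left(|R_{p-1}|^2+|R_p|^2\right)\qquad(p\in\mI).$$

By \eqref{noether}, $c_p=2\re(u_p^*E_pW_p^*u_p)$ and $c_{p+1}=2\re(v_{p+1}^*E_pW_p^*v_{p+1})$. So $|c_{p+1}-c_p|\le C|R_p|\,|E_p|$ by \eqref{gap}. Let $c$ be $c_p$ for the first layer in $\mI$. Then $|c_p-c|\le C|R|\,|E|$ throughout $\mI$. The left side in the theorem is therefore at most $C\int_{\mathcal J}\left(\frac1N|R|^2+|R|\,|E|\right)\dd s$. We finish with \eqref{budget} and Cauchy-Schwarz.
\end{proof}

\end{document}
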